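\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{\sigma}}
\newcommand{\hi}{\overline{\sigma}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\gn}[1]{|#1|_{\Gamma}}

\begin{document}
\title{Deep Residual Neural Network (ResNet) Adaptive Control Beyond Linearization via Sliding-Gain Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov-based deep neural network controllers track asymptotically when a sliding-mode gain dominates the Taylor remainder between the initial and the ideal weights. This condition covers only drifts that the linearized network can already approximate. This paper shows that a deep residual neural network (ResNet) goes beyond this limit if the sliding-mode gain is lowered slowly, while all layers follow the usual tracking error-driven adaptation law. The plant is fully actuated and disturbance-free. The ResNet has a zero-padded input, final blocks that start near the identity, and a suitable constant adaptation gain matrix. For Lipschitz drifts and any bounded reference with a bounded derivative, a sufficiently deep random ResNet with one neuron per block achieves, with high probability, asymptotic tracking and weight convergence at any prescribed positive final gain. For a class of implicitly defined drifts, a ResNet of size polynomial in the state dimension suffices. On the same class, for space-filling references and an inverse-polynomial final gain, shallow and linearly parameterized controllers need exponential size. The gain schedule depends on the reference and can be very slow, so this separation concerns network size and not learning time.
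\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are used in adaptive control to cancel dynamics for which no model is available. The reason to prefer a deep network is that some functions are represented far more economically with depth than without it \cite{Eldan,Daniely17}. A controller benefits from this economy only if its adaptation law can find the deep representation in closed loop, from the tracking error alone.

When the approximator is linear in its weights, as with radial basis functions \cite{Sanner} or random features \cite{Boffi}, a quadratic Lyapunov function gives guarantees from arbitrary initial weights. Inner-layer weights are handled in \cite{Lewis} by a first-order Taylor expansion. This technique is extended to fully-connected DNNs in \cite{Patil22} and to deep residual neural networks (ResNets) \cite{He} in \cite{PatilCDC,Patil24}. Later results bound the Taylor remainder explicitly \cite{Bounds}, and add prediction errors \cite{Composite} or recorded data \cite{CL} to the adaptation law. In these analyses, the remainder is a perturbation that the gains must overcome.

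The starting point of this paper is \cite{Patil24}, where asymptotic tracking is proved under the gain condition
\begin{equation}
\sigma_s>\overline{\varepsilon}+\overline{\Delta}.\label{eq:old}
\end{equation}
Here, $\sigma_s$ is the sliding-mode gain, $\overline{\varepsilon}$ bounds the approximation error of the ideal weights, and $\overline{\Delta}$ bounds the Taylor remainder on a set that contains the initial weight error. Condition (\ref{eq:old}) implies that the network linearized at its initial weights can approximate the drift within $\sigma_s$. Thus, it cannot certify an advantage over linearly parameterized controllers of equal size. The proof also makes no use of the shortcut connections. Nevertheless, the simulations in \cite{Patil24} show a ResNet with small random initial weights outperforming both fully-connected and shallow networks, and \cite[Remark 2]{Patil24} argues that the shortcuts keep the gradient from vanishing. Two questions follow. Can the adaptation law learn a drift that is out of reach of the linearized network? Can depth provably reduce the size of an adaptive controller?

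This paper answers both questions affirmatively for fully actuated, disturbance-free plants. The control and adaptation laws are those of \cite{Patil24}, with two changes: the ResNet input is padded with zeros to dimension $2n$, and $\sigma_s$ is lowered from a value that dominates the initial model error to a prescribed small value. The network is evaluated either on the reference, as in \cite{PatilCDC}, or on the state at the cost of a larger linear feedback gain. The development has three parts.
\begin{enumerate}
\item Theorem \ref{thm:general} applies to any smooth parameterization. Suppose that, at distance $r$ from the nominal weights, the uniform approximation error can be reduced at unit rate by moving the weights at speed $\kappa(r)$. If $\int dr/\kappa(r)$ is large enough, then every sufficiently slow gain schedule yields asymptotic tracking and weight convergence. No ideal weights are assumed to lie near the initial weights.
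\item Theorem \ref{thm:resnet} treats ResNets whose final blocks start near the identity and can correct a fixed fraction of the error. The shortcuts make $\kappa$ grow only linearly, over a range of distances that increases with depth. Since $\int dr/r$ diverges, enough depth always meets the integral condition. Corollary \ref{cor:random} deduces that one random neuron per block suffices for all drifts with given magnitude and Lipschitz bounds.
\item Theorem \ref{thm:sep} gives a class of drifts that a ResNet of polynomial size learns, using geometrically graded adaptation gains. For references that fill the domain and a final gain of order $n^{-3}$, exponential size is necessary for shallow controllers, for linearly parameterized controllers, and for any network that satisfies (\ref{eq:old}) on the whole class from fixed initial weights.
\end{enumerate}
To the best of our knowledge, no such separation was previously available for a Lyapunov-based DNN controller.

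Several ingredients have precedents. The integral condition is modeled on Hadamard's global inverse function theorem \cite{Hadamard}. Each step of the continuation in Theorem \ref{thm:general} uses the Lyapunov computation of \cite{Patil24}. In offline training, a new residual block is known to act as a boosting step \cite{Huang}, and its first-order value is characterized in \cite{Liu}. Layerwise training of ResNets learns hierarchies in which some outputs are simple functions of other outputs \cite{Daniely26}. The drift class in Theorem \ref{thm:sep} combines that idea with equilibrium models \cite{Bai}. Other offline separations appear in \cite{SafranLee,Ren}. Convergence of end-to-end ResNet training on finite datasets is known for small targets \cite{Marion} and for normalized networks \cite{MacDonald}, where a slowly degenerating gradient bound is also used. The present setting has no labels, sampling distribution, or regularizer, and asymptotic tracking requires the error to be controlled uniformly along the reference.

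\subsubsection*{Notation and Preliminaries}
The Euclidean norm and its operator norm are written $\|\cdot\|$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote vector norms, and $\|\cdot\|_F$ is the Frobenius norm. Given a symmetric positive-definite matrix $\Gamma$, weight vectors are measured by $\gn{\theta}\triangleq(\theta^T\Gamma^{-1}\theta)^{1/2}$. Solutions are maximal Filippov solutions, and differential relations hold for almost all time. Along a solution, the componentwise signum $\sgn(e)$ stands for a vector $\varsigma$ with $\|\varsigma\|_\infty\le1$ and $e^T\varsigma=\|e\|_1$.

\section{Unknown System Dynamics and Control Design}

The plant is
\begin{equation}
\dot x=f(x)+u,\label{eq:plant}
\end{equation}
where $x,u\in\R^n$ and the unknown drift $f$ is Lipschitz with constant $L_f$. The reference $x_d$ is continuously differentiable, takes values in a compact convex set $\Omega$, and satisfies $\|\dot x_d\|\le\bar v$. Its set of limit points as $t\to\infty$ is denoted by $\Omega_\infty$. The tracking error is $e\triangleq x-x_d$.

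Initial and final sliding-mode gains $\hi>\lo>0$ are prescribed, with $\lo\le1$. The objective is asymptotic tracking with convergent weights at the final gain $\lo$, which can be far smaller than the drift.

\subsection{ResNet Architecture}

The ResNet has $m$ blocks acting on $\R^{2n}$ and is defined by
\begin{equation}
\eta_1\triangleq\begin{bmatrix}x\\0\end{bmatrix},\qquad
\eta_{p+1}\triangleq\eta_p+\begin{bmatrix}D_p\\A_p\end{bmatrix}\varphi_p(\eta_p,w_p),\qquad
\Phi(x,\theta)\triangleq\Pi\eta_{m+1},\label{eq:resnet}
\end{equation}
where $\Pi\triangleq[\,0\;\;I_n\,]$. The smooth map $\varphi_p$ is the last hidden layer of a fully-connected block with inner weights and biases $w_p$. The matrices $D_p$ and $A_p$ are the two halves of the output layer of the block, and $\theta$ collects all $D_p$, $A_p$, and $w_p$.

The weights $(A_p,w_p)$ are assigned the adaptation gain $\gamma_p>0$, and all the $D_p$ are assigned the gain $\gamma_0>0$. The resulting constant diagonal matrix is $\Gamma$. The following assumption is stated on the set
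\[
\mathcal T\triangleq\{(x,y):x\in\Omega,\ \|y-f(x)\|_\infty\le2\hi\}.
\]

\begin{assumption}\label{as:tail}
There are nominal weights $\theta^\circ$, block indices $q_0<\dots<q_K$, and constants $\mu\in(0,1)$ and $B,C\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] $D_p^\circ=0$ for all $p$, and $A_p^\circ=0$ for $p\ge q_0$. The sums $\tau_k\triangleq\sum_{p\ge q_k}\gamma_p$ satisfy $\tau_k=4^{-k}\tau_0$ and $m\gamma_0\le\tau_K$.
\item[(ii)] $\|\varphi_p\|\le C$ everywhere, for all $p$. For $p\ge q_0$, the Jacobian of $\varphi_p$ with respect to $(\eta,w)$ has norm at most $C$ whenever $\operatorname{dist}(\eta,\mathcal T)\le1$ and $\|w-w_p^\circ\|\le1$.
\item[(iii)] For each $k\in\{0,\dots,K\}$, there are matrices $U_p$ with $\|U_p\|_F\le B$ such that the function $F_k(\eta)\triangleq\tau_k^{-1}\sum_{p\ge q_k}\gamma_pU_p\varphi_p(\eta,w_p^\circ)$ satisfies
\begin{equation}
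\|y+F_k(x,y)-f(x)\|_\infty\le(1-\mu)\max\{\|y-f(x)\|_\infty,\lo\},\qquad\forall(x,y)\in\mathcal T.\label{eq:correct}
\end{equation}
\end{enumerate}
\end{assumption}

\begin{rem}
Property (iii) replaces the usual assumption on ideal weights. It asks that the features of the final blocks can improve a guess $y$ of $f(x)$ by a fixed fraction. The matrices $U_p$ may depend on $k$ and $f$, and the controller does not use them. The weights $(A_p^\circ,w_p^\circ)$ with $p<q_0$ are arbitrary. Corollary \ref{cor:random} and Theorem \ref{thm:sep} verify the assumption for explicit networks.
\end{rem}

\begin{rem}
The padding lets the final blocks read both $x$ and the current guess. Without it, blocks near the identity face an obstruction. For $n=1$, they compose to an increasing map, which cannot approximate $f(x)=-x$.
\end{rem}

\subsection{Control and Adaptation Laws}

Let $\Phi'\triangleq\partial\Phi/\partial\theta$, and fix the network input as either $\chi=x_d$ or $\chi=x$. As in \cite{PatilCDC,Patil24}, the control and adaptation laws are
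\begin{align}
u&\triangleq\dot x_d-\Phi(\chi,\hat\theta)-\sigma_ee-\sigma_s(t)\sgn(e),\label{eq:u}\\
\dot{\hat\theta}&\triangleq\Gamma\Phi'(\chi,\hat\theta)^Te,\label{eq:adapt}
\end{align}
where $\sigma_e>0$ is constant. The rate at which $\sigma_s$ decreases is measured against the motion of the reference.

\begin{defn}\label{def:schedule}
An interval $I=[a,b]$ with $b\ge a+1$ is a \emph{$\rho$-sweep} if every $x_d(t)$ with $t\ge a$ lies within distance $\rho$ of $x_d(I)$. Given positive integers $J$ and $N$, let $h\triangleq(\hi-\lo)/J$ and $s_j\triangleq\hi-jh$. A piecewise continuous function $\sigma_s$ is a \emph{$(J,N,\rho)$-schedule} if there are times $0=t_0<\dots<t_J$ such that
\begin{itemize}
\item each $[t_j,t_{j+1}]$ contains $N$ nonoverlapping $\rho$-sweeps,
\item $s_{j+1}\le\sigma_s\le s_j$ on $[t_j,t_{j+1})$, and $\sigma_s=\lo$ on $[t_J,\infty)$.
\end{itemize}
\end{defn}

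\begin{rem}
Such schedules exist for every reference under consideration, so no excitation condition is imposed. Indeed, the bounded set $x_d([a,\infty))$ contains a finite $\rho$-net of itself, and hence $[a,b]$ is a $\rho$-sweep for large $b$. If $x_d$ is periodic or almost periodic, all intervals of some fixed length are $\rho$-sweeps. In that case, the ramp $\sigma_s(t)=\max\{\hi-ct,\lo\}$ is a $(J,N,\rho)$-schedule for every sufficiently small $c>0$.
\end{rem}

\section{Stability Analysis}

Define the function approximation error $\tilde f(x,\theta)\triangleq f(x)-\Phi(x,\theta)$. From (\ref{eq:plant}) and (\ref{eq:u}), the closed-loop error system is
\begin{equation}
\dot e=f(x)-\Phi(\chi,\hat\theta)-\sigma_ee-\sigma_s\sgn(e).\label{eq:edot}
\end{equation}

\subsection{Annealing for a General Parameterization}

In this subsection, $\Phi$ is any twice continuously differentiable map and $\Gamma$ is any symmetric positive-definite matrix. Fix $\theta^\circ$ and radii $0\le\ell_0<R$, and let $\mathcal B\triangleq\{\theta:\gn{\theta-\theta^\circ}\le R\}$.

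\begin{defn}\label{def:modulus}
A nondecreasing function $\kappa:[0,R]\to(0,\infty)$ is a \emph{descent modulus} with step $\lambda_0>0$ if the following holds. For each $\theta\in\mathcal B$ and $s\in[\lo,2\hi]$, there is a vector $v$ with $\gn v\le\kappa(\gn{\theta-\theta^\circ})$ such that, for all $x\in\Omega$,
\begin{equation}
\|\tilde f(x,\theta)\|_\infty\le s\quad\Longrightarrow\quad\|\tilde f(x,\theta)-\lambda_0\Phi'(x,\theta)v\|_\infty\le s-\lambda_0.\label{eq:descent}
\end{equation}
\end{defn}

By convexity of the norm, (\ref{eq:descent}) remains true when $\lambda_0$ is replaced by any $\lambda\in[0,\lambda_0]$.

Let $\Omega_1$ be the closed unit neighborhood of $\Omega$. Let $M\ge1$ bound the operator norms of $\partial\Phi/\partial x$, $\partial\Phi/\partial\theta$, and $\partial^2\Phi/\partial\theta^2$ on $\Omega_1\times\mathcal B$, with weights measured by $\gn\cdot$. The linear feedback gain is selected to satisfy
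\begin{equation}
\sigma_e\ge L_f\ \text{ if }\chi=x_d,\qquad\sigma_e\ge L_f+M\ \text{ if }\chi=x.\label{eq:gain}
\end{equation}
In either case,
\begin{equation}
\|f(x)-\Phi(\chi,\theta)-\tilde f(x_d,\theta)\|\le\sigma_e\|e\|\quad\text{for }\theta\in\mathcal B,\ \|e\|\le1.\label{eq:mismatch}
\end{equation}
The initial conditions are required to satisfy
\begin{equation}
e(0)=0,\qquad\gn{\hat\theta(0)-\theta^\circ}\le\ell_0,\qquad\sup_{x\in\Omega}\|\tilde f(x,\hat\theta(0))\|_\infty\le\hi.\label{eq:init}
\end{equation}
Nonzero initial tracking errors are treated in Remark \ref{rem:reach}. In what follows, \emph{the data} are $\Phi$, $\Gamma$, $\theta^\circ$, $\Omega$, $\ell_0$, $R$, $\kappa$, $\lambda_0$, $L_f$, $\bar v$, $\sigma_e$, $\hi$, and $\lo$.

The first lemma states that a small tracking error over an interval certifies a small approximation error there.

\begin{lem}\label{lem:quiet}
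Suppose (\ref{eq:gain}) and (\ref{eq:init}) hold. For each $\xi>0$, there is $\zeta>0$, depending only on $\xi$ and the data, with the following property. Let $I$ be a compact interval of length at least one on which $\|e\|\le1$, $\hat\theta\in\mathcal B$, and $0\le\sigma_s\le s\le\hi$. If $\int_I\|e\|\,dt\le\zeta$, then
\[
\|e(t)\|\le\xi,\qquad\|\tilde f(x_d(t),\hat\theta(t'))\|_\infty\le s+\xi,\qquad\forall t,t'\in I.
\]
\end{lem}

\begin{IEEEproof}
By (\ref{eq:init}), $\|\tilde f\|\le\sqrt n\,\hi+2MR$ on $\Omega\times\mathcal B$. Hence, (\ref{eq:edot}) and (\ref{eq:mismatch}) give $\|\dot e\|\le L_e\triangleq2\sqrt n\,\hi+2MR+2\sigma_e+1$ on $I$. If $\|e(t)\|=b$ at some $t\in I$, then $\|e\|\ge b/2$ on a subinterval of $I$ of length $b/(2L_e)$. Therefore, $\|e\|\le2\sqrt{L_e\zeta}$ on $I$.

By (\ref{eq:adapt}), $\gn{\dot{\hat\theta}}\le M\|e\|$. Thus, for each fixed $x\in\Omega$, $\Phi(x,\hat\theta)$ varies by at most $M^2\zeta$ over $I$. Moreover, (\ref{eq:edot}) and (\ref{eq:mismatch}) yield
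\[
\|\dot e-\tilde f(x_d,\hat\theta)\|_\infty\le s+2\sigma_e\|e\|.
\]
Averaging over a subinterval of $I$ that contains $t$ and has length $\nu\le1$ gives
\[
\|\tilde f(x_d(t),\hat\theta(t'))\|_\infty\le s+4(\nu^{-1}+\sigma_e)\sqrt{L_e\zeta}+(L_f+M)\bar v\nu+M^2\zeta.
\]
The claim follows by choosing first $\nu$ and then $\zeta$ sufficiently small.
\end{IEEEproof}

\begin{thm}\label{thm:general}
Consider the system (\ref{eq:plant}) with the laws (\ref{eq:u}) and (\ref{eq:adapt}), under the gain condition (\ref{eq:gain}). Suppose there is a descent modulus such that
\begin{equation}
\int_{\ell_0}^R\frac{dr}{\kappa(r)}\ge18(\hi-\lo).\label{eq:hadamard}
\end{equation}
For each $\bar e\in(0,1]$, there are $J$, $N$, and $\rho>0$, depending only on $\bar e$ and the data, such that the following holds under every $(J,N,\rho)$-schedule. Each solution satisfying (\ref{eq:init}) exists for all $t\ge0$, with $\|e(t)\|\le\bar e$, $\hat\theta(t)\in\mathcal B$, and $u$ bounded. Furthermore, for some $\theta_\infty\in\mathcal B$,
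\[
\lim_{t\to\infty}e(t)=0,\qquad\lim_{t\to\infty}\hat\theta(t)=\theta_\infty,\qquad\sup_{x\in\Omega_\infty}\|f(x)-\Phi(x,\theta_\infty)\|_\infty\le\lo.
\]
\end{thm}

\begin{IEEEproof}
The proof uses a finite sequence of Lyapunov functions, each centered at weights that are slightly better than the current estimate.

\emph{Step 1: Constants.} Let $\bar\kappa\triangleq\kappa(R)$, and choose $J$ so large that $h=(\hi-\lo)/J$ satisfies
\begin{equation}
6h\le\lambda_0,\qquad12\bar\kappa h\le\bar e,\qquad72M\bar\kappa^2h\le1.\label{eq:h}
\end{equation}
By Taylor's theorem, for $x\in\Omega_1$ and $\theta,\theta'\in\mathcal B$ with $\gn{\theta'-\theta}\le12\bar\kappa h$,
\begin{equation}
\|\Phi(x,\theta')-\Phi(x,\theta)-\Phi'(x,\theta)(\theta'-\theta)\|\le72M\bar\kappa^2h^2\le h.\label{eq:taylor}
\end{equation}
Define $a_j\triangleq6h\kappa(\ell_j)$ and $\ell_{j+1}\triangleq\ell_j+3a_j$. Then $\ell_j\le R$ for all $j\le J$. Otherwise, $\ell_j\le R<\ell_{j+1}$ for some $j<J$, and the monotonicity of $\kappa$ gives $\int_{\ell_0}^Rdr/\kappa<18h(j+1)$, contradicting (\ref{eq:hadamard}).

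Let $\zeta$ be given by Lemma \ref{lem:quiet} for $\xi\triangleq\min\{h/2,a_0\}$. Set $N\triangleq\lceil1/\zeta\rceil$ and $\rho\triangleq h/(2L_f+2M)$. Fix a $(J,N,\rho)$-schedule and a solution, and let $t_{J+1}\triangleq\infty$.

It is shown by induction that, for $j=0,\dots,J-1$, the solution exists up to a time $T_j\in[t_j,t_{j+1}]$ at which
\begin{equation}
\|e(T_j)\|\le a_0,\qquad\gn{\hat\theta(T_j)-\theta^\circ}\le\ell_j,\qquad\sup_{t\ge T_j}\|\tilde f(x_d(t),\hat\theta(T_j))\|_\infty\le s_j+h.\label{eq:ind}
\end{equation}
For $j=0$, this follows from (\ref{eq:init}) with $T_0=0$. Suppose it holds for some $j$.

\emph{Step 2: Local ideal weights.} Let $v$ be given by Definition \ref{def:modulus} for $\theta=\hat\theta(T_j)$ and $s=s_j+h$. Define $\theta_j^*\triangleq\hat\theta(T_j)+6hv$. Since $\gn{6hv}\le a_j$, the vector $\theta_j^*$ lies in $\mathcal B$. Using (\ref{eq:descent}) with step $6h$ and then (\ref{eq:taylor}) yields
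\begin{equation}
\|\tilde f(x_d(t),\theta_j^*)\|_\infty\le s_j+h-6h+h=s_j-4h,\qquad\forall t\ge T_j.\label{eq:ideal}
\end{equation}

\emph{Step 3: Lyapunov analysis.} Let $\tilde\theta\triangleq\theta_j^*-\hat\theta$ and
\[
\mathcal V_j\triangleq\tfrac12e^Te+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta.
\]
Since $a_0\le a_j$, $\mathcal V_j(T_j)\le a_j^2$. On the set $\{\mathcal V_j<2a_j^2\}$, both $\|e\|$ and $\gn{\tilde\theta}$ are less than $2a_j\le12\bar\kappa h\le\bar e$, and $\gn{\hat\theta-\theta^\circ}\le\ell_j+3a_j=\ell_{j+1}$. Hence, (\ref{eq:mismatch}) and (\ref{eq:taylor}) apply on this set. Also, $\sigma_s\ge s_j-2h$ on $[T_j,t_{j+2})$. For such states and times, (\ref{eq:adapt}), (\ref{eq:edot}), and (\ref{eq:ideal}) give
\begin{align}
\dot{\mathcal V}_j&=e^T\big(f(x)-\Phi(\chi,\theta_j^*)\big)+e^T\big(\Phi(\chi,\theta_j^*)-\Phi(\chi,\hat\theta)-\Phi'(\chi,\hat\theta)\tilde\theta\big)-\sigma_e\|e\|^2-\sigma_s\|e\|_1\nonumber\\
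&\le(s_j-4h+h-\sigma_s)\|e\|_1\le-h\|e\|_1.\label{eq:Vdot}
\end{align}
Thus, the solution exists and stays in $\{\mathcal V_j\le a_j^2\}$ up to time $t_{j+2}$. By (\ref{eq:h}) and (\ref{eq:Vdot}),
\begin{equation}
\int_{T_j}^{t_{j+2}}\|e\|\,dt\le\frac{a_j^2}{h}\le36\bar\kappa^2h\le1.\label{eq:L1}
\end{equation}

\emph{Step 4: Induction step.} Let $j\le J-2$. By (\ref{eq:L1}), one of the $N$ sweeps in $[t_{j+1},t_{j+2}]$, say $I$, satisfies $\int_I\|e\|\,dt\le\zeta$. Let $T_{j+1}$ be its right endpoint. Since $\sigma_s\le s_{j+1}$ on $I$, Lemma \ref{lem:quiet} gives $\|e(T_{j+1})\|\le a_0$ and
\[
\|\tilde f(x_d(t),\hat\theta(T_{j+1}))\|_\infty\le s_{j+1}+h/2,\qquad\forall t\in I.
\]
Every later reference point is within $\rho$ of $x_d(I)$, and $(L_f+M)\rho=h/2$. This proves the third inequality in (\ref{eq:ind}) for $j+1$. The second one was obtained in Step 3.

\emph{Step 5: Convergence.} For $j=J-1$, Step 3 applies on $[T_{J-1},\infty)$. The intervals treated in Step 3 therefore cover $[0,\infty)$, which proves the bounds on $e$ and $\hat\theta$, and hence on $u$. By (\ref{eq:L1}), $e$ is integrable. Then $\dot{\hat\theta}$ is integrable, so $\hat\theta$ converges. Finally, $\int_t^{t+1}\|e\|\to0$. Applying Lemma \ref{lem:quiet} on $[t,t+1]$, with $s=\lo$ and arbitrary $\xi>0$, yields $e(t)\to0$ and $\limsup_{t\to\infty}\|\tilde f(x_d(t),\hat\theta(t))\|_\infty\le\lo$. The bound on $\Omega_\infty$ follows by continuity.
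\end{IEEEproof}

\begin{rem}\label{rem:reach}
For $\chi=x_d$, any $e(0)$ can be accommodated. Holding the weights fixed with $\sigma_s=\hi+1$ gives $\frac{d}{dt}\frac12\|e\|^2\le-\|e\|$. Thus, $e=0$ at time $\|e(0)\|$, and the adaptation and the schedule can be started then.
\end{rem}

\subsection{The Effect of the Shortcut Connections}

Bounding the product of all block Jacobians gives estimates that are exponential in $r$. For an exponential modulus, the integral in (\ref{eq:hadamard}) stays bounded as $R$ grows. The next lemma obtains a linear modulus instead. The earlier blocks may have lost their gradients entirely, but a short enough group of final blocks is still close to the identity. Each doubling of the distance is offset by passing to the next, shorter group.

\begin{lem}\label{lem:resnet}
Suppose Assumption \ref{as:tail} holds. Let $\delta\triangleq\mu\lo/(14BC^2)$ and $r_k\triangleq\delta/\sqrt{\tau_k}=2^kr_0$. Then, with $R=r_K$,
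\begin{equation}
\kappa(r)\triangleq56\left(\frac{BC}{\mu\lo}\right)^2\max\{r,r_0\}\label{eq:kappa}
\end{equation}
is a descent modulus for the ResNet (\ref{eq:resnet}), with step $\lambda_0\triangleq\mu\lo/2$.
\end{lem}

\begin{IEEEproof}
Let $r\triangleq\gn{\theta-\theta^\circ}\le r_K$, and let $k$ be the least index with $r\le r_k$. Then $r_k\le2\max\{r,r_0\}$. By property (i) and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{p\ge q_k}\|A_p\|_F\le\delta,\qquad\sum_{p\ge q_k}\|w_p-w_p^\circ\|\le\delta,\qquad\sum_{p=1}^m\|D_p\|_F\le\sqrt{m\gamma_0}\,r_k\le\delta.\label{eq:small}
\end{equation}
Take the matrices $U_p$ from property (iii) for this $k$. Define $v$ so that the $A_p$-component of $\lambda_0v$ is $\gamma_pU_p/\tau_k$ for $p\ge q_k$, and all other components vanish. Then
\[
\gn v\le\frac{B}{\lambda_0\sqrt{\tau_k}}=\frac{Br_k}{\lambda_0\delta}\le\kappa(r).
\]

Let $x\in\Omega$ satisfy $\|\tilde f(x,\theta)\|_\infty\le s$, where $s\in[\lo,2\hi]$. Set $y\triangleq\Phi(x,\theta)$ and $\eta\triangleq(x,y)\in\mathcal T$. For $p\ge q_k$, the two halves of $\eta_p$ are $x+\sum_{l<p}D_l\varphi_l$ and $y-\sum_{l\ge p}A_l\varphi_l$. Hence, $\|\eta_p-\eta\|\le2C\delta\le1$, and property (ii) gives
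\[
\|\varphi_p(\eta_p,w_p)-\varphi_p(\eta,w_p^\circ)\|\le C(2C\delta+\delta)\le3C^2\delta.
\]
Write $\partial\eta_{l+1}/\partial\eta_l=I+\Xi_l$. By property (ii) and (\ref{eq:small}), $\sum_{l\ge q_k}\|\Xi_l\|\le2C\delta$. Therefore, for $p\ge q_k$, the matrix $S_p\triangleq(I+\Xi_m)\cdots(I+\Xi_{p+1})$, with $S_m\triangleq I$, satisfies
\[
\|S_p-I\|\le\exp(2C\delta)-1\le4C\delta.
\]
The chain rule yields
\[
\lambda_0\Phi'(x,\theta)v=\sum_{p\ge q_k}\frac{\gamma_p}{\tau_k}\,\Pi S_p\Pi^TU_p\varphi_p(\eta_p,w_p).
\]
The coefficients $\gamma_p/\tau_k$ sum to one, so $\|\lambda_0\Phi'(x,\theta)v-F_k(\eta)\|\le7BC^2\delta=\lambda_0$. Combining this with (\ref{eq:correct}) gives
\[
\|\tilde f(x,\theta)-\lambda_0\Phi'(x,\theta)v\|_\infty\le(1-\mu)s+\lambda_0\le s-\lambda_0,
\]
which is (\ref{eq:descent}).
\end{IEEEproof}

\begin{thm}\label{thm:resnet}
Consider the system (\ref{eq:plant}) with the ResNet (\ref{eq:resnet}) and the laws (\ref{eq:u}) and (\ref{eq:adapt}). Suppose Assumption \ref{as:tail} holds with
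\begin{equation}
K\ge1500\,\hi\left(\frac{BC}{\mu\lo}\right)^2.\label{eq:depth}
\end{equation}
Let $\ell_0=r_0$ and $R=r_K$, and let $\sigma_e$ satisfy (\ref{eq:gain}). Then all conclusions of Theorem \ref{thm:general} hold.
\end{thm}

\begin{IEEEproof}
For the modulus in Lemma \ref{lem:resnet},
\[
\int_{r_0}^{r_K}\frac{dr}{\kappa(r)}=\frac{K\ln2}{56}\left(\frac{\mu\lo}{BC}\right)^2\ge18\hi,
\]
so (\ref{eq:hadamard}) is satisfied.
\end{IEEEproof}

The depth condition (\ref{eq:depth}) takes the place of the gain condition (\ref{eq:old}). It can always be met by random blocks of the smallest possible width.

\begin{cor}\label{cor:random}
Fix $\Omega$, $L_f$, $\hi$, $\lo$, and $c>0$. Let each block consist of the single neuron $\varphi(\eta,w)\triangleq\tanh(w^T[\eta^T\;1]^T)$. Let $D_p^\circ=A_p^\circ=0$, and draw the $w_p^\circ$ independently and uniformly from $[-c,c]^{2n+1}$. Let $\gamma_1=\dots=\gamma_m=1$ and $\gamma_0=1/m$. With probability tending to one as $m\to\infty$, Assumption \ref{as:tail} and (\ref{eq:depth}) hold, with common constants, for all $L_f$-Lipschitz drifts with $\|f\|_\infty\le\hi$ on $\Omega$. On this event, under (\ref{eq:gain}) and for a given reference, one schedule yields the conclusions of Theorem \ref{thm:general} for all such drifts, from $e(0)=0$ and $\hat\theta(0)=\theta^\circ$.
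\end{cor}

\begin{IEEEproof}
All the sets $\mathcal T$ lie in $\mathcal Q\triangleq\Omega\times[-3\hi,3\hi]^n$. The functions $\eta\mapsto\mathbb E[U(w)\varphi(\eta,w)]$, with $U$ bounded and measurable, are dense in $\mathcal C(\mathcal Q)$. To see this, let a signed measure $\lambda$ annihilate them. The real-analytic function $w\mapsto\int\varphi(\eta,w)\,d\lambda(\eta)$ then vanishes on a cube, and hence everywhere. Since $\tanh$ neurons span a dense subspace of $\mathcal C(\mathcal Q)$ \cite{Cybenko}, $\lambda=0$.

By the Arzel\`a--Ascoli theorem, the drifts have a finite $\lo/6$-net in the uniform norm on $\Omega$. For each member $g$ of the net, choose a bounded $\R^n$-valued function $U^g$ such that $\mathbb E[U^g(w)\varphi((x,y),w)]$ is within $\lo/6$ of $g(x)-y$ on $\mathcal Q$. Let $B\ge1$ bound all the $U^g$. Property (ii) holds with a constant $C$ that is independent of $m$ and of the draw. Set $\mu=1/2$, and fix $K$ satisfying (\ref{eq:depth}).

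Count the blocks from the last one, and apply the strong law of large numbers in $\mathcal C(\mathcal Q)$ \cite[Cor.~7.10]{Ledoux}. For each $\alpha>0$, it provides $m_0$, independent of $m$, such that the following holds with probability at least $1-\alpha$. For every $g$ and every $m'\in[m_0,m]$, the average of $U^g(w_p^\circ)\varphi(\cdot,w_p^\circ)$ over the last $m'$ blocks is uniformly within $\lo/6$ of its mean.

For $m\ge4^Km_0$, set $q_k\triangleq m+1-4^{K-k}m_0$. Then property (i) holds. For $U_p=U^g(w_p^\circ)$ with $g$ nearest to $f$, the left side of (\ref{eq:correct}) is at most $\lo/2$, which proves property (iii). Finally, $\Phi(\cdot,\theta^\circ)=0$, so (\ref{eq:init}) holds.
\end{IEEEproof}

\begin{rem}
If the shortcuts are deleted from this network, its output $A_m\varphi$ is confined to a line at every depth, and the conclusion fails for $n\ge2$. The depth used in the corollary is exponential in $K$ because the gains $\gamma_p$ are equal. Geometrically decreasing gains need only $m=K+1$ blocks, as used next.
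\end{rem}

\section{Comparison with Shallow and Linearly Parameterized Controllers}

Consider controllers of the form (\ref{eq:u}), with any continuous model $\Phi$ and any rule for generating $\hat\theta(t)$. Such a controller is said to \emph{learn $f$ at level $\lo$} if $0\le\sigma_s(t)\le\lo$ for all large $t$, $e(t)\to0$, and $\hat\theta(t)$ converges. Convergence of the weights distinguishes a learned model from an observer that keeps following the signal $f(x(t))$. Learning at level $\lo$ implies
\begin{equation}
\|f(x)-\Phi(x,\theta_\infty)\|_\infty\le\lo,\qquad\forall x\in\Omega_\infty.\label{eq:necessary}
\end{equation}
Indeed, choose times $t_i'\to\infty$ with $x_d(t_i')\to x$, average (\ref{eq:edot}) over $[t_i',t_i'+\nu]$, and let $i\to\infty$ and then $\nu\to0$.

Let $\Omega=[-1,1]^n$. Let $\mathcal F_n$ be the class of drifts that satisfy $\|f\|_\infty\le1$ on $\Omega$ and solve an algebraic loop $f(x)=G(x,f(x))$ on $\R^n$, where
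\begin{equation}
G_i(z)=\sum_{1\le a\le b\le2n}g_{iab}(z_a+z_b),\qquad\|G(x,y)-G(x,y')\|_\infty\le\tfrac12\|y-y'\|_\infty,\label{eq:class}
\end{equation}
$z=(x,y)$, and the $g_{iab}$ are unknown $1$-Lipschitz functions. Each sum has at most $3n^2$ terms, so $\|f(x)-f(x')\|_\infty\le12n^2\|x-x'\|_\infty$. Thus, $L_f=12n^{5/2}$ is a Lipschitz constant for the class.

\begin{thm}\label{thm:sep}
Let $n\ge3$ and $\lo\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a $\tanh$ ResNet (\ref{eq:resnet}), whose number of weights is polynomial in $n$ and $1/\lo$, such that (\ref{eq:u}) and (\ref{eq:adapt}), with $\chi=x_d$, $\sigma_e=12n^{5/2}$, and $e(0)=0$, learn every $f\in\mathcal F_n$ at level $\lo$. The initial weights and the constant matrix $\Gamma$ depend only on $n$ and $\lo$. The schedule also depends on the reference, but not on $f$.
\end{enumerate}
Now let $\lo=10^{-7}n^{-3}$ and $\Omega_\infty=\Omega$, e.g., $x_{d,i}(t)=\sin(\omega_it)$ with rationally independent $\omega_i$.
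\begin{enumerate}
\item[(b)] A controller with a fixed model $\Phi_0(x)+Y(x)\theta$ that learns every $f\in\mathcal F_n$ at level $\lo$ has at least $\frac34(2^n-1)-1$ weights. The same bound holds for any smooth network that, from fixed initial weights, satisfies (\ref{eq:old}) on $\Omega$ with $\sigma_s=\lo$ for every $f\in\mathcal F_n$.
\item[(c)] There is $f\in\mathcal F_n$ such that a one-hidden-layer controller that learns $f$ at level $\lo$ has at least $2^{\lfloor n/2\rfloor}/(1.5\cdot10^5n^2)$ hidden neurons. This holds for all continuous activation functions and weights of any magnitude.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(a) Let $\Lambda\triangleq\lceil64n^2/\lo\rceil$. Every block starts with a zero output layer and the same hidden layer. This layer consists of the constant neuron $\tanh(1)$ and the neurons $\tanh(\Lambda(z_a+z_b)-l)$, for $a\le b$ and integers $-6\Lambda<l\le6\Lambda$. On $\mathcal T$ with $\hi=1$, $|z_a+z_b|\le6$.

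A $1$-Lipschitz function $g$ on $[-6,6]$ differs by at most $4/\Lambda$ from
\[
g(-6)+\sum_l\Big(g\big(\tfrac l\Lambda\big)-g\big(\tfrac{l-1}\Lambda\big)\Big)\frac{1+\tanh(\Lambda t-l)}2.
\]
Indeed, replacing the sigmoids by unit steps gives $g(\lfloor\Lambda t\rfloor/\Lambda)$ and changes the sum by at most $\Lambda^{-1}\sum_l\exp(-2|\Lambda t-l|)\le3/\Lambda$.

By (\ref{eq:class}), $\|G(0)\|_\infty\le3/2$. Hence, each component of $G(x,y)-y$ is a constant of modulus at most $3/2$ plus at most $4n^2$ terms $g(z_a+z_b)$, with $g$ $1$-Lipschitz and $g(0)=0$. Consequently, there is an output matrix $U$ for which the hidden layer approximates $G(x,y)-y$ within $16n^2/\Lambda\le\lo/4$ on $\mathcal T$. Since $\|G(x,y)-f(x)\|_\infty\le\frac12\|y-f(x)\|_\infty$, (\ref{eq:correct}) holds with $U_p=U$ and $\mu=1/4$.

The width, the inner weights, and the entries of $U$ are polynomially bounded in $n$ and $1/\lo$, uniformly over $\mathcal F_n$. The same is then true of $B$, $C$, and the least $K$ satisfying (\ref{eq:depth}). Take $m=K+1$, $q_k=k+1$, and
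\[
\gamma_p=3\cdot4^{-p}\ \ (1\le p\le K),\qquad\gamma_m=4^{-K},\qquad\gamma_0=4^{-K}/m.
\]
Then $\tau_k=4^{-k}$, and Theorem \ref{thm:resnet} applies with $\hat\theta(0)=\theta^\circ$.

(b) This is an orthogonality argument of the type used in \cite{Barron}. For a nonempty set $\mathcal I\subseteq\{1,\dots,n\}$, let $f_1=\frac1n\sum_{j\in\mathcal I}x_j$ and $f_2=\cos(\pi nf_1)/(2\pi n)$, and let the other components vanish. This drift belongs to $\mathcal F_n$. The $2^n-1$ functions
\[
2\sqrt2\pi nf_2=\sqrt2\cos\Big(\pi\sum_{j\in\mathcal I}x_j\Big)
\]
are orthonormal for the uniform probability measure on $\Omega$. If the model has $n_\theta$ weights, then by (\ref{eq:necessary}) each of them is within $1/2$ of one fixed subspace of dimension at most $n_\theta+1$. Each projection onto that subspace has squared norm at least $3/4$. By Bessel's inequality, these squared norms sum to at most $n_\theta+1$, which proves the first claim.

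Under (\ref{eq:old}), each $f$ is within $\overline\varepsilon+\overline\Delta<\lo$ of $\Phi(\cdot,\hat\theta(0))+\Phi'(\cdot,\hat\theta(0))(\theta^*-\hat\theta(0))$ on $\Omega$, where $\theta^*$ denotes its ideal weights. The same argument applies to this affine family.

(c) Let $d\triangleq\lfloor n/2\rfloor$, $\beta\triangleq6\cdot10^5d^2$, $\omega\triangleq2n\beta$, and $\psi(t)\triangleq\min\{t^2,4\}$. Define
\[
f_1\triangleq\frac1n\sum_{j=1}^d\Big(\frac{\psi(x_j+x_{d+j})}2-\frac{\psi(2x_j)+\psi(2x_{d+j})}8\Big),\qquad
f_2\triangleq\frac{\cos(\omega f_1)}{2\omega},\qquad f_3\triangleq\frac{\sin(\omega f_1)}{2\omega},
\]
and let the other components vanish. Then $f\in\mathcal F_n$, and on $\Omega$,
\[
2\omega(f_2-\mathrm if_3)=\exp\Big(-2\mathrm i\beta\sum_{j=1}^dx_jx_{d+j}\Big).
\]
Suppose a network with $H$ hidden neurons learns $f$. By (\ref{eq:necessary}), the right side is within $2\sqrt2\,\omega\lo<3/4$ of a sum of $H$ continuous ridge functions on the unit ball of $\R^{2d}$. After a dilation by $\sqrt\beta$, Lemma \ref{lem:ridge} in the Appendix gives $H\ge2^d/\beta$.
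\end{IEEEproof}

\section{Conclusion and Future Work}

Lowering the sliding-mode gain slowly turns the local Lyapunov analysis of a DNN-based controller into a continuation method. For a zero-padded ResNet with sufficiently many near-identity final blocks, the shortcut connections keep this continuation from stalling. The standard adaptation law then achieves asymptotic tracking at an arbitrarily small prescribed final gain. On the class $\mathcal F_n$, it does so with polynomially many weights, in a regime where linearization-based guarantees require exponentially many.

The results do not give a polynomial learning time. The constant $M$ can be very large, the sweeps of a space-filling reference are long, and the adaptation gains in Theorem \ref{thm:sep} span an exponential range. Future work can seek faster schedules and a polynomial depth bound for equal gains. Bounded disturbances and references that are not known in advance also remain to be treated, because Step 4 in the proof of Theorem \ref{thm:general} infers future accuracy from a past sweep.

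\appendix[An Approximation Bound for Shallow Networks]

Oscillating functions of an inner product were used for depth separation in \cite{Daniely17}, under a bound on the weights. The limiting weights of an adaptive controller have no prior bound, so Theorem \ref{thm:sep}(c) uses the following variant. As in \cite{Eldan}, it exploits the fact that a ridge function, i.e., a function of one real linear form, is associated with a single line.

\begin{lem}\label{lem:ridge}
Let $\beta=6\cdot10^5d^2$ and $\phi(z)\triangleq\exp(-2\mathrm i\,(\operatorname{Re}z)^T\operatorname{Im}z)$ for $z\in\mathbb C^d\cong\R^{2d}$. If $g$ is a sum of $H<2^d/\beta$ continuous complex-valued ridge functions, then $|\phi-g|>3/4$ at some point of $\mathcal D\triangleq\{z:|z|^2\le\beta\}$.
\end{lem}

\begin{IEEEproof}
In this proof, integrals and the norm $\|\cdot\|$ are taken with respect to the Gaussian measure with density $\pi^{-d}\exp(-|z|^2)$. Let $\mathcal H$ be the space of square-integrable entire functions. H\"ormander's estimate \cite[Lemma 4.4.1]{Hormander}, with weight $|z|^2$, implies that every smooth square-integrable $F$ satisfies
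\begin{equation}
\operatorname{dist}(F,\mathcal H)^2\le2\sum_j\|\partial F/\partial\bar z_j\|^2.\label{eq:horm}
\end{equation}

Let $\epsilon\triangleq1/(2000d)$. In one variable, define $b_0\triangleq\exp((1-\epsilon)z^2/2)$, $b_1\triangleq zb_0$, and $X\triangleq\partial_z-z$. Then $Xb_0=-\epsilon zb_0$ and $Xb_1=(1-\epsilon z^2)b_0$. Also,
\[
|b_0|^2\exp(-|z|^2)=\exp\big(-\epsilon(\operatorname{Re}z)^2-(2-\epsilon)(\operatorname{Im}z)^2\big).
\]
After normalization, this Gaussian density has $\mathbb E|z|^2\in[\frac1{2\epsilon},\frac1\epsilon]$ and $\mathbb E|z|^4\le3(\mathbb E|z|^2)^2$. It follows that $\|zb\|^2\le(3/\epsilon)\|b\|^2$ and $\|Xb\|^2\le10\epsilon\|b\|^2$ for $b=b_0$ and $b=b_1$. By parity, both bounds hold on the span of $b_0$ and $b_1$. The $d$-fold tensor power $\mathcal P$ of this span has dimension $2^d$. Writing $X_j$ for $X$ acting on $z_j$, each unit vector $P\in\mathcal P$ satisfies
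\begin{equation}
\int|z|^2|P|^2\le\frac{3d}\epsilon=\frac\beta{100},\qquad\sum_j\|X_jP\|^2\le10d\epsilon=\frac1{200}.\label{eq:moments}
\end{equation}

Write the ridge functions as functions of $\operatorname{Re}\langle z,c_l\rangle$, with unit vectors $c_l\in\mathbb C^d$. Let $P_\beta$ be the Taylor polynomial of $P$ of degree less than $\beta$. Requiring $P_\beta$ to vanish on all the complex lines $\mathbb Cc_l$ imposes at most $H\beta<2^d$ linear conditions. Fix a unit vector $P\in\mathcal P$ that satisfies them. Then
\begin{equation}
\int_{\mathcal D}gP_\beta Q=0,\qquad\forall Q\in\mathcal H.\label{eq:annihilate}
\end{equation}
To see this, multiply the component of $z$ orthogonal to $\mathbb Cc_l$ by $\exp(\mathrm it)$. This preserves $\mathcal D$, the measure, and the $l^{\mathrm{th}}$ ridge function. By the mean value property, the average of $P_\beta Q$ over $t$ is its value at a point of $\mathbb Cc_l$, which is zero.

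If $P^{(j)}$ denotes the homogeneous part of $P$ of degree $j$, then $\int|z|^2|P|^2=\sum_j(j+d)\|P^{(j)}\|^2$. Hence, (\ref{eq:moments}) gives $\|P-P_\beta\|\le0.1$. It also gives $\|P\mathbf 1_{\mathcal D^c}\|\le0.1$. Therefore, $\|P-P_\beta\mathbf 1_{\mathcal D}\|\le0.2$.

Since $\phi=\exp(\sum_j(\bar z_j^2-z_j^2)/2)$, the unit vector $F\triangleq\overline{\phi P}$ satisfies $\partial F/\partial\bar z_j=\overline{\phi X_jP}$. Let $Q$ be its orthogonal projection onto $\mathcal H$. By (\ref{eq:horm}) and (\ref{eq:moments}), $\int\phi PQ=\|Q\|^2\ge0.99$. Using $\|P_\beta\|\le1$, $\|Q\|\le1$, and (\ref{eq:annihilate}),
\[
\sup_{\mathcal D}|\phi-g|\ge\Big|\int_{\mathcal D}(\phi-g)P_\beta Q\Big|=\Big|\int_{\mathcal D}\phi P_\beta Q\Big|\ge0.99-0.2>\frac34,
\]
as claimed.
\end{IEEEproof}

\end{document}
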